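# Lower Bounds for Tikhonov-Regularization on Closed Convex Sets and Neubauer's Angle Condition

Claude

*Autonomous unpublished manuscript*

Let $T$ be a compact injective operator on an infinite-dimensional Hilbert space. We characterize the closed convex sets, with a marked boundary point and normal, for which Neubauer's source condition yields a prescribed rate (up to $O(\alpha)$) of constrained Tikhonov-regularization after every rotation and translation of the set. For the rate $O(\alpha)$ the criterion is Neubauer's sufficient angle condition, restricted to an explicit class of sequences. If the ratios of consecutive singular values of $T$ are bounded, a similar criterion gives lower bounds for all reconstruction methods with perturbed data.

## 1. INTRODUCTION

Suppose that an ill-posed linear equation $Tx=y$ in Hilbert spaces is to be solved in a closed convex set $C$. Its best-approximate solution $x_{0,C}$ in $C$ is commonly approximated by the minimizer $x_{\alpha,C}$ of $\|Tx-y\|^2+\alpha\|x\|^2$ on $C$. Neubauer [9] proved that $x_{0,C}\in R(P_CT^*)$ implies the rate $O(\alpha^{1/2})$ for every $C$, where $P_C$ is the metric projector. The rate is $o(\alpha^{1/2})$ if the data are *attainable*, i.e., if $T^*(Tx_{0,C}-y)=0$.

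His theorem on the rate $O(\alpha)$ [9, Theorem 5.6] has two main hypotheses. The first is the source condition

$$\tilde Px_{0,C}\in R(\tilde PT^*T\tilde P),\tag{1.1}$$

where $\tilde P$ projects onto the orthogonal complement of a certain inner unit normal $f_0$ of $C$ at $x_{0,C}$. The second concerns only the shape of $C$. It requires

$$\frac{(f_n-f_0,\;x_{0,C}-x_n)}{\|f_n-f_0\|\,\|x_{0,C}-x_n\|}\ge c>0\tag{1.2}$$

for boundary points $x_n\to x_{0,C}$ with inner unit normals $f_n\to f_0$. In one case a stronger version is assumed. We determine how far this angle condition can be weakened. Since it is invariant under rotations and translations, we look for the weakest invariant condition that can take its place.

Constrained regularization was studied further by Chavent and Kunisch [2] and by Flemming and Hofmann [6]. Sufficient conditions for higher order rates with convex penalties are given in [7, 10, 11]. The closest of these is Grasmair's [7, Theorem 14], which assumes a Hölder-type smoothness of the penalty. Converse results such as [3, 5] derive properties of the solution from a rate. According to [9], the thesis [8] contains individual examples in which $O(\alpha)$ fails. We know of no earlier condition on the set that is both necessary and sufficient.

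We assume that $T$ is compact and injective on an infinite-dimensional space. Section 2 contains the definitions and two lemmas. The main result is Theorem 3.1, which gives a criterion for each rate up to $O(\alpha)$, separately for attainable and non-attainable data. The criteria do not involve $T$: a set that violates one of them gives a counterexample for every such operator, once it is suitably placed.

In Section 4 we deduce that (1.2) is close to being necessary. The rate $O(\alpha)$ holds in all positions, for both kinds of data, if and only if the quotient in (1.2) stays away from $0$ along those sequences whose chord directions tend weakly to $0$ and which satisfy $\|x_n-x_{0,C}\|^2=o(\|f_n-f_0\|)$. Attainable data need this where the curvature tends to infinity, and non-attainable data need it where the curvature tends to zero. In Section 5 we treat perturbed data and arbitrary methods. Section 6 computes sharp exponents for some sets, among them the $L^1$-ball.

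Our lower bounds hold along sequences $\alpha\to0$ or $\delta\to0$ and for suitable positions of the set. In a particular position the convergence may be faster.

## 2. POSITIONS AND TEST SEQUENCES

Let $X$ and $Y$ be real Hilbert spaces, $\dim X=\infty$, and let $T:X\to Y$ be linear, compact, and injective. Put $B:=T^*T$. Let $e_0,e_1,\dots$ be an orthonormal basis of eigenvectors of $B$, with eigenvalues $\lambda_0\ge\lambda_1\ge\dots>0$. We write $\rightharpoonup$ for weak convergence, and $a_n\asymp b_n$ if $a_n=O(b_n)$ and $b_n=O(a_n)$. Statements about sequences are meant for large $n$, and in proofs we often omit the index.

We fix a closed convex set $K\subset X$ with $0\in K$. Its inner normal cones are

$$N(z):=\{f\in X : (f,h-z)\ge0\text{ for all }h\in K\},\qquad z\in K.$$

We also fix a unit vector $f_0\in N(0)$. Let $P$ be the orthogonal projector onto $H:=\{f_0\}^\perp$. A *position* of $K$ is a set $C=x_0+UK$, where $x_0\in X$ and $U$ is an orthogonal operator on $X$.

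**DEFINITION 2.1.** A position $C=x_0+UK$ together with $y\in Y$ is an *admissible problem* if

$$x_0=BUw+\beta Uf_0,\qquad T^*(Tx_0-y)=\sigma Uf_0\tag{2.1}$$

for some $w\in H$ and $\beta,\sigma\in\mathbb R$, where either $\sigma=0$ and $\beta>0$ (*attainable* case) or $\sigma>0$ (*non-attainable* case).

The second equation and the injectivity of $T$ give $x_0=x_{0,C}$. The first equation is (1.1) for the normal $Uf_0$.

*Remark 2.2.* For $\sigma>0$, $Uf_0$ is the normal used in [9, Theorem 5.6]. For $\sigma=0$ that normal is defined by $x_0-T^*\bar u=\beta'Uf_0$ with $\beta'>0$, where $\bar u$ is the solution of $P_CT^*u=x_0$ of minimal norm.

This definition and (1.1) imply admissibility. Indeed, $u:=\bar u-TUw$ satisfies $T^*u\in\mathbb RUf_0$, so $u\perp TUw$. Also $P_CT^*(\bar u+tu)=x_0$ for small $|t|$, so $u\perp\bar u$. Hence $u=0$ and $\beta=\beta'>0$.

Conversely, let $N(0)$ be a ray and let the problem be admissible with $\sigma=0$. Every solution of $P_CT^*u=x_0$ then satisfies $T^*(u-TUw)\in\mathbb RUf_0$, hence $u-TUw\perp TUw$. Therefore $\bar u=TUw$. Thus the two formulations agree whenever the normal is unique.

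For an admissible problem put $B_U:=U^*BU$ and $z_\alpha:=U^*(x_{\alpha,C}-x_0)$. The optimality condition for $x_{\alpha,C}$ says that $z_\alpha$ is the unique $z\in K$ with

$$B_U(z+\alpha w)+\alpha z+(\sigma+\alpha\beta)f_0\in N(z).\tag{2.2}$$

If $z\in K$ and the left-hand side of (2.2) lies in $N(z)+q$ for some $q\in X$, then adding the variational inequalities for $z$ and $z_\alpha$ gives

$$\|z-z_\alpha\|\le\|q\|/\alpha.\tag{2.3}$$

**DEFINITION 2.3.** A *test sequence* consists of points $z_n\in K\setminus\{0\}$ and unit vectors $f_n\in N(z_n)\setminus\{f_0\}$ such that

$$z_n\to0,\qquad f_n\to f_0,\qquad z_n/\|z_n\|\rightharpoonup0.$$

With it we associate the numbers

$$\rho_n:=\|z_n\|,\qquad\varepsilon_n:=\|f_n-f_0\|,\qquad D_n:=(f_0-f_n,z_n)\ge0.$$

Write $z_n=\zeta_n+\phi_nf_0$ and $f_n=(f_n,f_0)(f_0-s_n)$ with $\zeta_n,s_n\in H$. Then $f_0-s_n\in N(z_n)$. We have $(f_0,z_n)\ge0\ge(f_n,z_n)$ and $D_n=(f_n,f_0)(s_n,\zeta_n)+(1-(f_n,f_0))\phi_n$. It follows that

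$$0\le\phi_n\le(s_n,\zeta_n),\qquad D_n\le(s_n,\zeta_n)\le2D_n,\qquad\frac{\|s_n\|}{\varepsilon_n}\to1,\qquad\frac{\|\zeta_n\|}{\rho_n}\to1.\tag{2.4}$$

The first lemma shortens the chord and reduces the change of the normal, without increasing the order of their inner product. It is a variant of the perturbation argument of Brøndsted and Rockafellar [1].

**LEMMA 2.4.** *Let $z_n\in K\setminus\{0\}$, $z_n\to0$, and $z_n/\|z_n\|\rightharpoonup0$. Let $g_n\in N(z_n)$ be bounded with $Pg_n\ne0$. Suppose that $0<t_n\to0$ and*

$$d_n:=(f_0-g_n,z_n)=o\big(t_n^3\|z_n\|\,\|Pg_n\|\big).$$

*Then there is a test sequence with $\rho_n\asymp t_n^2\|z_n\|$, $\varepsilon_n\asymp t_n\|Pg_n\|$, and $D_n=O(d_n)$.*

*Proof.* Let $t\le\frac12$. We have $d=a+b$ with $a:=(f_0,z)\ge0$ and $b:=-(g,z)\ge0$. Put $\vartheta:=t\|Pg\|/2$. Let $\gamma:=d/\vartheta^2$ if $d>0$, and $\gamma:=1$ otherwise. Define

$$\bar g:=(1-t)f_0+tg,\qquad\tilde z:=P_K(t^2z-\gamma\bar g),\qquad q:=\tilde z-t^2z,\qquad\tilde g:=\bar g+q/\gamma.$$

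Then $\tilde g\in N(\tilde z)$. From $(f_0,\tilde z)\ge0$ and $(g,\tilde z-z)\ge0$ we get $(f_0,q)\ge-a$ and $(g,q)\ge-b$. Since $t^2z\in K$,

$$-d\le(\bar g,q)\le(\bar g,q)+\|q\|^2/\gamma=(\tilde g,q)\le0.\tag{2.5}$$

Hence $\|q\|^2\le\gamma d$, which gives

$$\|q\|\le d/\vartheta=o(t^2\|z\|),\qquad\|\tilde g-\bar g\|\le\vartheta.$$

Consequently $\tilde g\to f_0$ and $\vartheta\le\|P\tilde g\|\le3\vartheta$. So $(\tilde z,\tilde g/\|\tilde g\|)$ is a test sequence with the stated orders of $\rho$ and $\varepsilon$.

By (2.5), $(1-t)(f_0,q)\le-t(g,q)\le tb$, and therefore $(f_0,\tilde z)\le d$. From $(\tilde g,z-\tilde z)\ge0$ and (2.5) we get $(1-t^2)(\tilde g,z)\ge-d$, and therefore $(\tilde g,\tilde z)\ge-2d$. Thus $D\le d+2d/\|\tilde g\|$. ■

The second lemma provides the rotations.

**LEMMA 2.5.** *Let $E\subset H$ be a finite-dimensional subspace with orthogonal projector $P_E$. Let $a_n,b_n,a_n',b_n'\in H$ be unit vectors with*

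$$(a_n,b_n)=(a_n',b_n')\to0,\qquad P_E(a_n-a_n')\to0,\qquad P_E(b_n-b_n')\to0.$$

*Then there are orthogonal operators $V_n$ on $X$ such that $V_nf_0=f_0$, $V_na_n=a_n'$, $V_nb_n=b_n'$, and $V_nx\to x$ for all $x\in E$.*

*Proof.* After Gram–Schmidt orthogonalization we may assume that both pairs are orthonormal. Define $J_n:E\to H$ by $J_nx:=x-(x,a_n)a_n-(x,b_n)b_n$, and define $J_n'$ likewise. Then $J_n^*J_n-J_n'^*J_n'\to0$, so the square roots satisfy $|J_n|-|J_n'|\to0$.

By polar decomposition, $J_n=W_n|J_n|$ with a linear isometry $W_n:E\to H\cap\{a_n,b_n\}^\perp$. Similarly, $J_n'=W_n'|J_n'|$. The assignments

$$a_n\mapsto a_n',\qquad b_n\mapsto b_n',\qquad W_nx\mapsto W_n'x\quad(x\in E)$$

define an isometry between finite-dimensional subspaces of $H$. Extend it to an orthogonal operator $V_n$ that fixes $f_0$. For $x\in E$,

$$V_nx-x=(x,a_n-a_n')a_n'+(x,b_n-b_n')b_n'+W_n'(|J_n|-|J_n'|)x\to0.\qquad■$$

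Let $G$ be the set of orthogonal operators $U$ on $X$ with $Uf_0=e_0$, equipped with the strong operator topology. This topology is induced by the complete metric

$$\sum_k2^{-k}\big(\|(U-U')e_k\|+\|(U-U')^*e_k\|\big),$$

so Baire's theorem applies. For $U\in G$ we have $B_Uf_0=\lambda_0f_0$. The vectors $u_k:=U^*e_k$, $k\ge1$, form an orthonormal basis of $H$ with $B_Uu_k=\lambda_ku_k$.

## 3. CONDITIONS FOR THE RATE $O(\omega(\alpha))$

A *rate function* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ for which $\omega(t)/t$ is nonincreasing, e.g., $\omega(t)=t^\nu$ with $0<\nu\le1$. It satisfies $\omega(ct)\le c\,\omega(t)$ for $c\ge1$, and $t=O(\omega(t))$ as $t\to0$.

**THEOREM 3.1.** *Let $T$ be compact and injective, $\dim X=\infty$, and let $\omega$ be a rate function.*

(a) *The estimate $\|x_{\alpha,C}-x_0\|=O(\omega(\alpha))$ holds for every attainable admissible problem if and only if every test sequence satisfies*

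$$\rho_n=O\left(\omega\Big(\frac{D_n+\rho_n^2}{\varepsilon_n}\Big)\right).\tag{3.1}$$

(b) *The estimate holds for every non-attainable admissible problem if and only if every test sequence with $\rho_n^2=o(\varepsilon_n)$ satisfies*

$$\rho_n=O\left(\omega\Big(\frac{D_n+\varepsilon_n^2}{\varepsilon_n}\Big)\right).\tag{3.2}$$

(c) *Suppose that the criterion in* (a) *or in* (b) *is violated, and put $\sigma=0$ or $\sigma=1$, respectively. Then there is a $w\in H$ such that, for all $U$ in a dense $G_\delta$-subset of $G$, the admissible problem*

$$x_0=BUw+e_0,\qquad C=x_0+UK,\qquad y=T(x_0-\sigma\lambda_0^{-1}e_0)\tag{3.3}$$

*satisfies $\limsup_{\alpha\to0}\|x_{\alpha,C}-x_0\|/\omega(\alpha)=\infty$.*

*Proof.* Let $\Delta_n$ denote the argument of $\omega$ in (3.1) in case (a), and in (3.2) in case (b).

*Sufficiency.* We start from an energy estimate of the kind used in [9, Theorem 4.2] and [7, Theorem 14]. Suppose that for some admissible problem and some sequence $\alpha\to0$, the elements $z=z_\alpha$ satisfy $L:=\|z\|/\omega(\alpha)\to\infty$. Then $\alpha=O(\|z\|/L)$. Put

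$$\mu:=\sigma+\alpha\beta>0,\qquad v:=z+\alpha w,\qquad g:=f_0+\mu^{-1}(B_Uv+\alpha z),\qquad d:=(f_0-g,z).$$

By (2.2), $g\in N(z)$, and so $d\ge0$. Take the inner product of $\mu(g-f_0)=B_Uv+\alpha z$ with $v$. Since $(z,v)\ge\|z\|^2/2$ and $w\in H$, we obtain

$$\|TUv\|^2+\tfrac12\alpha\|z\|^2+\mu d\le\alpha\mu\|w\|\,\|Pg\|.\tag{3.4}$$

In particular $Pg\ne0$. Moreover,

$$\mu^2\|g-f_0\|^2\le2\|T\|^2\|TUv\|^2+2\alpha^2\|z\|^2=O(\alpha\mu\|Pg\|).$$

Hence $\|Pg\|\le\|g-f_0\|=O(\alpha/\mu)$, and $g$ is bounded.

Now (3.4) gives $\|z\|^2=O(\alpha)$ and $\|TUz\|=O(\alpha)=o(\|z\|)$. As $R(U^*T^*)$ is dense, $z/\|z\|\rightharpoonup0$. It also gives $d=O(\alpha\|Pg\|)=O(\|z\|\,\|Pg\|/L)$. Thus Lemma 2.4 applies with $t=L^{-1/4}$. By (3.4), the resulting test sequence satisfies

$$\rho\asymp t^2\|z\|,\qquad D/\varepsilon=O(\alpha/t),\qquad\rho^2/\varepsilon=O(t^3\mu),\qquad\varepsilon=O(t\alpha/\mu).$$

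If $\sigma=0$, then $\mu=\alpha\beta$. If $\sigma>0$, then $\mu\to\sigma$ and $\rho^2=o(\varepsilon)$. In both cases $\Delta=O(\alpha/t)$. Hence $\rho/\omega(\Delta)$ is at least a positive multiple of $t^3L\to\infty$, and the criterion is violated.

*Necessity.* It remains to prove (c).

*Step 1: Choice of $w$.* After passing to a subsequence we have a test sequence with $\omega(\Delta_n)/\rho_n\to0$. Then $\Delta_n=o(\rho_n)$, and $\rho_n^2/\varepsilon_n\to0$ in both cases. Define $\eta_n>0$ and $\bar\alpha_n$ by

$$\eta_n^2:=\varepsilon_n+\frac{\rho_n^2}{\varepsilon_n}+\Big(\frac{\omega(\Delta_n)}{\rho_n}\Big)^{1/2},\qquad\bar\alpha_n:=\frac{\Delta_n}{\eta_n^2}.$$

Then $\eta_n\to0$ and

$$\omega(\bar\alpha_n)\le\omega(\Delta_n)/\eta_n^2=o(\rho_n),\qquad\Delta_n\le\bar\alpha_n=o(\rho_n).\tag{3.5}$$

The vectors $s_n/(\eta_n\varepsilon_n)$ are unbounded in $H$. By the uniform boundedness principle there are a $w\in H$ and a subsequence with

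$$(s_n,w)\le-\eta_n\varepsilon_n.\tag{3.6}$$

We may also assume that $s_n/\|s_n\|\rightharpoonup a$ for some $a\in H$.

Let $z_\alpha(U)$ be the solution of (2.2) for the problem (3.3), in which $\beta=1$. For $l\in\mathbb N$ put

$$G_l:=\{U\in G:\|z_\alpha(U)\|>l\,\omega(\alpha)\text{ for some }0<\alpha<1/l\}.$$

By (2.3), $z_\alpha(U)$ is continuous in $U$, so $G_l$ is open. By Baire's theorem it suffices to show that $G_l$ is dense.

Fix $U\in G$ and $k\ge1$, and let $E:=\operatorname{span}\{u_1,\dots,u_k\}$. Since $k$ is arbitrary, it is enough to find $U_n\in G_l$ that converge to $U$ on $E$. Put

$$a':=P_Ea+(1-\|P_Ea\|^2)^{1/2}u_{k+1},\qquad\Gamma:=(a',B_U^{-1}a')>0.\tag{3.7}$$

The unit vector $a'$ is a finite combination of eigenvectors of $B_U$, and it does not depend on $n$.

*Step 2: Choice of $\alpha$.* For $0<\alpha\le\bar\alpha$ let

$$m:=\sigma+\alpha+(\lambda_0+\alpha)\phi,\qquad h:=\alpha\zeta+ms,\qquad v:=\zeta+\alpha w.$$

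For any $U'\in G$, the left-hand side of (2.2) at the test point $z=\zeta+\phi f_0$ equals $m(f_0-s)+B_{U'}v+h$. Hence (2.3) gives

$$\|z_\alpha(U')-z\|\le\|B_{U'}v+h\|/\alpha.\tag{3.8}$$

By (2.4), $\phi\le2\varepsilon\Delta\le\bar\alpha$, so that $\sigma+\alpha\le m=O(\sigma+\bar\alpha)$. The quotient $\alpha\rho/(m\varepsilon)$ is at most $\rho/\varepsilon\le\Delta/\rho$ in case (a), and at most $\rho^2/\varepsilon$ in case (b). In case (b) we also have $\varepsilon\le\Delta\le\bar\alpha$. Therefore, uniformly in $\alpha\le\bar\alpha$,

$$\|h-ms\|=o(m\varepsilon),\qquad\|h\|=O(\bar\alpha)=o(\rho),\qquad\|v-z\|=o(\rho).\tag{3.9}$$

Consider the polynomial

$$F(\alpha):=(h,v)+\Gamma\|h\|^2=\alpha(\zeta,v)+m(s,\zeta)+\alpha m(s,w)+\Gamma\|h\|^2.$$

For fixed $n$ it is positive for small $\alpha>0$. Indeed, $F(0)>0$ if $\sigma+\phi>0$. Otherwise $m=\alpha$ and $F(\alpha)=\alpha(\|\zeta\|^2+(s,\zeta))+O(\alpha^2)$.

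At $\alpha=\bar\alpha$ we have $m\asymp\sigma+\bar\alpha$. By (2.4), (3.6), and (3.9),

$$\frac{F(\bar\alpha)}{\bar\alpha m\varepsilon}\le-\eta+O\Big(\frac{\rho^2}{m\varepsilon}+\frac{D}{\bar\alpha\varepsilon}+\frac{m\varepsilon}{\bar\alpha}\Big).$$

The last term is $O(\Delta/\bar\alpha+\varepsilon)$ in case (a) and $O(\rho^2/\varepsilon+\Delta/\bar\alpha)$ in case (b). In both cases it is $O(\eta^2)$. Thus $F(\bar\alpha)<0$ for large $n$. From now on let $\alpha=\alpha_n\in(0,\bar\alpha_n)$ be a zero of $F$.

*Step 3: Choice of the rotation.* Choose $j=j_n>k+1$ with $\lambda_j\le\alpha/4$, and put

$$\xi:=-\|h\|B_U^{-1}a'+\tau u_j,\qquad\tau:=\big(\|v\|^2-\|h\|^2\|B_U^{-1}a'\|^2\big)^{1/2}.$$

The number $\tau$ is real by (3.9), and $\|\xi\|=\|v\|$. Since $F(\alpha)=0$,

$$(a',\xi)=-\Gamma\|h\|=(h/\|h\|,v)=o(\|v\|).$$

By (3.9), $P_Eh/\|h\|\to P_Ea=P_Ea'$, while $P_Ev/\|v\|\to0$ and $P_E\xi/\|\xi\|\to0$. So Lemma 2.5 applies to the pairs $(h/\|h\|,v/\|v\|)$ and $(a',\xi/\|\xi\|)$. It yields operators $V_n$ with $V_nh=\|h\|a'$ and $V_nv=\xi$.

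The operators $U_n:=UV_n\in G$ converge to $U$ on $E$, and

$$B_{U_n}v+h=V_n^*(B_U\xi+\|h\|a')=\tau\lambda_jV_n^*u_j.$$

Now (3.8) gives $\|z_\alpha(U_n)-z\|\le\|v\|/4\le\rho/2$. Hence $\|z_\alpha(U_n)\|\ge\rho/2$, whereas $\omega(\alpha)=o(\rho)$ by (3.5). Thus $U_n\in G_l$ for large $n$. ■

## 4. CONDITIONS FOR THE RATE $O(\alpha)$

For a test sequence put

$$c_n:=\frac{D_n}{\varepsilon_n\rho_n},\qquad\kappa_n:=\frac{\varepsilon_n}{\rho_n}.$$

Thus $c_n$ is the quotient in (1.2), and $\kappa_n$ measures the curvature of the boundary between $0$ and $z_n$.

**THEOREM 4.1.** *Let $T$ be compact and injective, $\dim X=\infty$. The rate $\|x_{\alpha,C}-x_0\|=O(\alpha)$ holds*

(a) *for all attainable admissible problems if and only if no test sequence has $c_n\to0$ and $\kappa_n\to\infty$;*

(b) *for all non-attainable admissible problems if and only if no test sequence with $\rho_n^2=o(\varepsilon_n)$ has $c_n\to0$ and $\kappa_n\to0$;*

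(c) *for all admissible problems if and only if every test sequence with $\rho_n^2=o(\varepsilon_n)$ has $\liminf c_n>0$.*

*Proof.* For $\omega(t)=t$, conditions (3.1) and (3.2) read $\liminf(c_n+1/\kappa_n)>0$ and $\liminf(c_n+\kappa_n)>0$. Subsequences of test sequences are test sequences, so (a) and (b) follow. Since $\kappa_n\to\infty$ implies $\rho_n^2=o(\varepsilon_n)$, the condition in (c) implies the other two.

Conversely, suppose that a test sequence has $\rho_n^2=o(\varepsilon_n)$ and $c_n\to0$. If $\liminf\kappa_n=0$, the condition in (b) fails. Otherwise apply Lemma 2.4 with $g_n=f_n$ and $t_n=(c_n+1/n)^{1/4}$. The new test sequence has

$$\tilde c_n=O(c_n/t_n^3)\to0,\qquad\tilde\kappa_n\asymp\kappa_n/t_n\to\infty,$$

so the condition in (a) fails. ■

*Remark 4.2.* For compact injective $T$, Theorem 4.1 shows that two hypotheses of [9, Theorem 5.6] are not needed: the strengthened angle condition in its case (iv), and the range condition on the data in its case (i). On the other hand, the counterexamples (3.3) have $y\in R(T)$ and a normal in $R(T^*T)$. Apart from the angle condition, they satisfy the hypotheses of case (i) if $\sigma=1$, and those of case (iii) if $\sigma=0$ and $N(0)$ is a ray.

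Now let $K$ coincide near $0$ with an epigraph

$$\{\zeta+\phi f_0:\ \zeta\in H,\ \phi\ge\Phi(\zeta)\},\tag{4.1}$$

where $\Phi$ is convex and continuously Fréchet-differentiable, $\Phi(0)=0$, and $\nabla\Phi(0)=0$. Test sequences then correspond to sequences $\zeta_n\to0$ with $\zeta_n/\|\zeta_n\|\rightharpoonup0$ and $s_n=\nabla\Phi(\zeta_n)\ne0$. The orders of $\rho_n,\varepsilon_n,D_n$ can be read from (2.4).

For instance, let $\Phi(\zeta)=(a,\zeta)^4$ with $0\ne a\in H$. Every test sequence has $c_n\to0$, but none has $\rho_n^2=o(\varepsilon_n)$. So this restriction in Theorem 4.1(c) cannot be omitted.

In [9, Lemma 5.5] the angle condition is derived from positive definiteness of the second derivative of the boundary. The next result shows how much of this assumption is needed.

**COROLLARY 4.3.** *Let $T$ be as above. Let $\Phi$ in (4.1) be twice continuously Fréchet-differentiable, with Hessian $A:=\Phi''(0)\ne0$.*

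(a) *The rate $O(\alpha)$ holds for all attainable admissible problems.*

(b) *It holds for all non-attainable admissible problems if and only if $0$ is not in the essential spectrum of $A$.*

(c) *Let $\Phi(\zeta)=\frac12(A\zeta,\zeta)$, with $0$ in the essential spectrum of $A$. Then for each rate function $\omega(t)=o(t^{1/2})$, the rate $O(\omega(\alpha))$ fails for some non-attainable admissible problem.*

*Proof.* (a) For some $R>0$, $K$ contains the ball with centre $Rf_0$ and radius $R$. Therefore $(f_n,Rf_0-Rf_n-z_n)\ge0$, which gives $D_n\ge R\varepsilon_n^2/2$. Thus $c_n\ge R\kappa_n/2$, and Theorem 4.1(a) applies.

(b) If $0$ is not in the essential spectrum, Weyl's criterion gives $\liminf\|A\zeta_n\|/\|\zeta_n\|>0$ for every test sequence. Hence $\liminf\kappa_n>0$.

Otherwise there are unit vectors $b_n\rightharpoonup0$ in $H$ with $\|Ab_n\|\le n^{-2}$. Take $a\in H$ with $Aa\ne0$, and put $\zeta_n:=\tau_n(b_n+a/n)$. Here $0<\tau_n=o(1/n)$ is chosen so small that $\|\nabla\Phi(\zeta_n)-A\zeta_n\|\le\tau_nn^{-2}$. Then

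$$\rho_n\asymp\tau_n,\qquad\varepsilon_n\asymp\tau_n/n,\qquad D_n=O(\tau_n^2/n^2).$$

So $\rho_n^2=o(\varepsilon_n)$, $c_n\to0$, and $\kappa_n\to0$.

(c) Now every positive $\tau_n=o(1/n)$ is allowed in this construction. Take $\tau_n:=\eta_n/n$ with $\eta_n:=(n\,\omega(n^{-2}))^{1/2}\to0$. The argument of $\omega$ in (3.2) is $O(n^{-2})$, and $\tau_n/\omega(n^{-2})=1/\eta_n\to\infty$. Thus (3.2) fails. ■

On such a paraboloid, (1.1) gives $O(\alpha)$ for attainable data. For non-attainable data it guarantees no fixed rate better than the $O(\alpha^{1/2})$ of [9, Theorem 4.2].

## 5. CONVERGENCE RATES FOR PERTURBED DATA

For $r>0$ let $M_r(C)$ be the set of all $x\in C$ of the form $x=Bw+g$, where $g$ is an inner normal of $C$ at $x$ and

$$(w,g)=0,\qquad\|w\|\le r,\qquad\|g\|\ge1/r.$$

These are the solutions that satisfy the source condition of the attainable case with uniform bounds. For $x_0\in M_r(C)$ define

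$$\Omega(\delta):=\sup\{\|x-x_0\|:x\in M_r(C),\ \|Tx-Tx_0\|\le\delta\}.$$

This modulus has its usual meaning (cf. [4]). Taking $y_\delta=Tx_0$ shows that every map $\mathcal R:Y\to X$ satisfies

$$\sup\{\|\mathcal Ry_\delta-x\|:x\in M_r(C),\ \|Tx-y_\delta\|\le\delta\}\ge\tfrac12\Omega(\delta).\tag{5.1}$$

Conversely, if $\|Tx_0-y_\delta\|\le\delta$, then any $x\in M_r(C)$ with $\|Tx-y_\delta\|\le\delta$ lies within $\Omega(2\delta)$ of $x_0$.

**THEOREM 5.1.** *Let $T$ be compact and injective, $\dim X=\infty$, $\inf_k\lambda_{k+1}/\lambda_k>0$, and $0<\nu\le\frac23$. Then the following are equivalent:*

(i) *$\Omega(\delta)=O(\delta^\nu)$ for every attainable admissible problem and every $r$ with $x_0\in M_r(C)$.*

(ii) *Every test sequence satisfies*

$$\rho_n=O\left(\Big(\frac{D_n+\rho_n^2}{\varepsilon_n^{1/2}}\Big)^{\nu}\right).\tag{5.2}$$

*In particular, if* (ii) *fails, there are a position $C$ and an $r>0$ such that no method has worst-case error $O(\delta^\nu)$ on $M_r(C)$.*

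*Proof.* (ii) ⇒ (i). Suppose that along a sequence $\delta\to0$ there are points $x_0+Uz\in M_r(C)$ with $\|TUz\|\le\delta$ and $L:=\|z\|/\delta^\nu\to\infty$. Then $\delta\le(\|z\|/L)^{3/2}$. Write

$$x_0+Uz=BUw'+\beta'Uf,$$

with a unit vector $f\in N(z)$, $(w',f)=0$, $\|w'\|\le r$, and $\beta'\ge1/r$. For $v:=w'-w$, (2.1) gives

$$B_Uv=z+\beta f_0-\beta'f.\tag{5.3}$$

Put $d:=(f_0-f,z)$. The inner product of (5.3) with $z$ yields

$$\|z\|^2+\min(\beta,1/r)\,d\le\delta\|TUv\|.$$

So $z\to0$ and $\beta'$ is bounded. Since $\delta=o(\|z\|)$, we also have $z/\|z\|\rightharpoonup0$. The inner product of (5.3) with $v$ yields

$$\|TUv\|^2=(z,v)+\beta(f_0,w')+\beta'(f,w)=O(\|z\|+\|Pf\|).$$

Here we used $w\perp f_0$, $w'\perp f$, and $\|f_0-(f_0,f)f\|=\|Pf\|$.

These estimates imply first that $\|z\|=o(\|Pf\|)$, and then that

$$\|z\|^2+d=O(\delta\|Pf\|^{1/2})=O(L^{-3/2}\|z\|\,\|Pf\|).$$

Lemma 2.4 with $t=L^{-1/4}$ gives a test sequence with $\rho\asymp t^2L\delta^\nu$ and $(D+\rho^2)/\varepsilon^{1/2}=O(\delta t^{-1/2})$. As $t^{2+\nu/2}L\to\infty$, it violates (5.2).

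(i) ⇒ (ii). Suppose that (ii) fails. Put $\delta_n:=(D_n+\rho_n^2)/\varepsilon_n^{1/2}$. We may assume that $\eta_n:=\delta_n^\nu/\rho_n\to0$ and $s_n/\|s_n\|\rightharpoonup a$. From $\rho^2/\varepsilon^{1/2}\le\delta\le(\eta\rho)^{3/2}$ we get

$$\rho\le\eta^3\varepsilon,\qquad\delta/\varepsilon^{1/2}\le\eta^3\rho.\tag{5.4}$$

We use the problems (3.3) with $w=0$ and $\sigma=0$, so that $C=e_0+UK$. Let $r_0:=1/(4\lambda_0)$ and $r:=\max(2,r_0)$. For $U\in G$ and $w'\in X$ with $\|w'\|<r_0$, define

$$Z(U,w'):=P_K(B_Uw'-f_0),\qquad g(U,w'):=Z(U,w')+f_0-B_Uw',$$

and put $\Psi(U,w'):=(w',g(U,w'))$. These maps are continuous, $g\in N(Z)$, and $g(U,0)=f_0$. Since $I-P_K$ is nonexpansive, $g$ is Lipschitz in $w'$ with constant $\lambda_0$. Hence $\|g-f_0\|<\frac14$. It follows that $e_0+UZ\in M_r(C)$ whenever $\Psi=0$.

Within the ball $\|w'\|<r_0$ we also have

$$\Psi(U,w'+\theta f_0)-\Psi(U,w')\ge\tfrac34\theta-r_0\lambda_0\theta=\tfrac12\theta\qquad(\theta>0).$$

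By the intermediate value theorem, a zero of $\Psi(U,\cdot)$ therefore persists nearby under small changes of $U$. Consequently the sets

$$G_l':=\{U\in G:\ l\,\|TUZ(U,w')\|^\nu<\|Z(U,w')\|<1/l\ \text{ for some zero }w'\text{ of }\Psi(U,\cdot)\}$$

are open. For $U\in\bigcap_lG_l'$ we have $\Omega(\delta)\ne O(\delta^\nu)$. It remains to prove that each $G_l'$ is dense.

Fix $U\in G$ and $k\ge1$, and let $E$ and $a'$ be as in (3.7). By the assumption on the eigenvalues we can choose $i=i_n\to\infty$ with $\lambda_i\asymp\varepsilon$. Choose $j>i$ with $\lambda_j\le\delta^2$. For $m\in[\frac12,2]$ put

$$h:=\zeta+ms,\qquad b:=(h,\zeta)/\|h\|.$$

By (2.4) and (5.4), $\|h\|\asymp\varepsilon$ and $b=O(\delta/\varepsilon^{1/2})=O(\eta^3\rho)$, uniformly in $m$. Define

$$a'':=(1-\eta^2)^{1/2}a'+\eta u_i,\qquad\zeta':=\frac b\eta\,u_i+\Big(\|\zeta\|^2-\frac{b^2}{\eta^2}\Big)^{1/2}u_j,$$

$$\xi:=\|h\|B_U^{-1}a'',\qquad\theta:=\frac1m\big(\|h\|a''-\zeta',\,\xi\big).$$

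Then $\|\xi\|=O(\varepsilon+\eta)$. The number $\theta$ is continuous in $m$ and tends to $0$ uniformly in $m$. So we can choose $m\in[\frac12,2]$ with

$$m=1+\phi-\lambda_0\theta.$$

We have $(a'',\zeta')=b$ and $\|\zeta'\|=\|\zeta\|$. Both $P_Eh/\|h\|$ and $P_Ea''$ tend to $P_Ea$, while $P_E\zeta/\|\zeta\|\to0$ and $P_E\zeta'=0$. Lemma 2.5 gives $V_n$ with $V_nh=\|h\|a''$ and $V_n\zeta=\zeta'$. In particular $\theta=(V_ns,\xi)$.

Put $U_n:=UV_n$ and $w':=V_n^*\xi+\theta f_0$. Then $w'\to0$ and $B_{U_n}w'=h+\lambda_0\theta f_0$. Therefore

$$z+f_0-B_{U_n}w'=m(f_0-s)\in N(z),\qquad(w',f_0-s)=0.$$

This means that $Z(U_n,w')=z$ and $\Psi(U_n,w')=0$. Finally,

$$\|TU_nz\|^2\le\lambda_0\phi^2+\lambda_ib^2/\eta^2+\lambda_j\rho^2=O(\delta^2/\eta^2).$$

Hence $\|TU_nz\|^\nu=O(\eta^{1-\nu}\rho)=o(\rho)$. Thus $U_n\in G_l'$ for large $n$, and $U_n\to U$ on $E$. The last assertion of the theorem follows from (5.1). ■

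## 6. EXAMPLES

We say that a rate is *guaranteed* if it holds for all admissible problems of the kind considered. Statements about $\Omega$ assume the eigenvalue condition of Theorem 5.1 and $\nu\le\frac23$.

**EXAMPLE 6.1.** Let $a\in H$ be a unit vector and $1<q<p\le2$. Let $K$ be the set (4.1) with

$$\Phi(\zeta)=\frac1p\|\zeta\|^p+\frac1q|(a,\zeta)|^q.$$

With $t:=|(a,\zeta)|$, every test sequence has

$$D\asymp\rho^p+t^q,\qquad\varepsilon\asymp\rho^{p-1}+t^{q-1}.$$

Hence $\rho=O(D^{1/p})$, $\varepsilon=O(D^{1-1/q})$, and $\rho^2=O(D)$. The first two orders are attained simultaneously by $\zeta_n=t_na+t_n^{q/p}b_n$, where $t_n\downarrow0$ and the $b_n\in H$ are orthonormal and orthogonal to $a$. Moreover, $\kappa_n$ is always bounded away from $0$.

Theorems 3.1, 4.1, and 5.1 now give the following.

- For attainable data, $O(\alpha^\nu)$ is guaranteed if and only if $\nu\le q/p$.
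- For non-attainable data, $O(\alpha)$ is guaranteed.
- $\Omega(\delta)=O(\delta^\nu)$ is guaranteed if and only if $\nu\le2q/(p(q+1))$.

Here the attainable data are the slower ones, in contrast to Corollary 4.3. For $p=2$, $\Phi$ is strongly convex with a locally Hölder continuous gradient, and the exponents $q/2$ and $q/(q+1)$ tend to $\frac12$ as $q\to1$. For $q=\frac32$ and $p=\frac95$, $\Omega(\delta)=O(\delta^{2/3})$ is guaranteed although $O(\alpha)$ is not. So the criterion for the order $\delta^{2/3}$ is strictly weaker than that for the order $\alpha$ with attainable data.

**EXAMPLE 6.2.** Let $X=L^2(-1,1)$ and $x_*(t):=t$. Consider the $L^1$-ball at the point $x_*$:

$$K:=\{x-x_*:\ x\in X,\ \|x\|_{L^1}\le1\},\qquad f_0:=-2^{-1/2}\operatorname{sgn}.$$

The inner unit normals at a boundary point $z=x-x_*$ are $f=-\chi/\|\chi\|$, where $|\chi|\le1$ and $\chi x=|x|$. With $\psi:=|\chi-\operatorname{sgn}|\le2$ we have

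$$D\ge-(f,z)\ge2^{-1/2}\int_{-1}^1|t|\,\psi(t)\,dt.$$

For every $\tau>0$,

$$\|\psi\|^2\le8\tau+\frac2\tau\int_{-1}^1|t|\,\psi(t)\,dt.$$

Minimizing over $\tau$ gives $\varepsilon=O(\|\psi\|)=O(D^{1/4})$. With $S:=D+\rho^2$, we thus have $\rho\le S^{1/2}$ and $\varepsilon=O(S^{1/4})$. So (3.1) holds with $\omega(t)=t^{2/3}$, and (5.2) holds with $\nu=\frac47$.

To see that these exponents are sharp, let $n\ge3$. Reverse the sign of $x_*$ on $(-1/n,1/n)$, and add $n^{-1}\sin(4\pi nt)$ on $(\frac12,1)$. The resulting function has $L^1$-norm $1$. We obtain a test sequence with

$$\rho_n\asymp n^{-1},\qquad\varepsilon_n\asymp n^{-1/2},\qquad D_n\asymp n^{-2}.$$

Hence the best guaranteed powers for attainable data are $\alpha^{2/3}$ and $\delta^{4/7}$.

By [9, Theorem 2.5], a data error of norm $\delta$ changes $x_{\alpha,C}$ by at most $\delta\alpha^{-1/2}$. The choice $\alpha=\delta^{6/7}$ therefore gives the error $O(\delta^{4/7})$ in every attainable admissible problem. By Theorem 5.1, for each larger exponent there are a position of the ball and an $r>0$ for which no method attains that exponent uniformly on $M_r(C)$.
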